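# Greedy Low-Rank Learning without the Alignment Assumption: The Implicit Bias of Minibatch Gradient Descent for Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Luo and Lyu (2021) related gradient flow with infinitesimal initialization on matrix factorization to Greedy Low-Rank Learning (GLRL). Beyond the first phase, their theorem assumes that the trajectory reaches each saddle point aligned with the greedy direction. We remove this assumption for minibatch gradient descent with a vanishing step size. Under their remaining conditions, which concern GLRL alone, the iterates follow every phase of GLRL, at times given by an explicit recursion. The result covers matrix completion with nonzero entries on every connected observation pattern, apart from the full-rank phase of a square asymmetric problem. It also covers matrix sensing with almost every measurement operator and all labels at once. No restricted isometry, incoherence, Hessian nondegeneracy or perturbation of the loss is needed. The sampling noise is essential: we give an instance satisfying all our hypotheses on which gradient flow misses the GLRL solution.

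## 1 Introduction

An overparameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. Matrix factorization is among the simplest models in which this choice is hard to describe. One minimizes a convex loss $f(W)$ through the parameterization $W=UU^\top$, starting from a small $U$, and typically obtains a matrix of low rank.

Gunasekar et al. (2017) conjectured that Gradient Flow (GF) selects the solution of least nuclear norm. Li, Luo and Lyu (2021) disproved this and proposed an algorithmic description, *Greedy Low-Rank Learning* (GLRL). In each phase, GLRL adds a tiny component along the top eigenvector of $-\nabla f$ and optimizes until convergence.

Their equivalence theorem is complete for the first phase. For later phases it rests on three conditions:

1. Each intermediate point of GLRL is a local minimizer under its rank constraint.
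2. The top eigenvalue of $-\nabla f$ at that point is simple.
3. The training trajectory approaches that point with *positive alignment* with the top eigenvector.

The first two are properties of GLRL. The third is a property of the trajectory that one is trying to describe, and it is close to the desired conclusion.

**Question 1.1.** Is there a condition on the measurements under which training follows all phases of GLRL, with no assumption on the training trajectory?

**Our Contributions.** We answer this question for Stochastic Gradient Descent (SGD), with any batch size short of the full batch. The step size tends to zero, so on bounded time intervals SGD converges to GF.

- Theorem 5.1 shows that conditions 1 and 2 suffice when the measurement matrices generate a large enough Lie algebra. It also identifies the time of each phase.
- For matrix completion with nonzero entries, the requirement is that the observation graph be connected. For matrix sensing it holds for almost every operator, whatever the labels and the number of measurements (Corollary 5.2).
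- The same statement is false for GF (Section 4). So condition 3 cannot be deleted from the original theorem, and vanishing minibatch noise can change the learned solution by a constant amount.

## 2 Related Works

**Incremental Learning.** All phases are understood under full observation (Gidel et al., 2019; Gissin et al., 2020). The closest result after Li et al. (2021) is by J. Jin et al. (2023), who build on Stöger and Soltanolkotabi (2021). They show that gradient descent visits the best solution of each rank when the restricted isometry constant is at most $10^{-12}\kappa^{-4.5}r_*^{-1}$. Here $r_*$ is the true rank and $\kappa$ measures the eigenvalue gaps. Their theorem is quantitative and ours is asymptotic. Ours needs no isometry, which matters because matrix completion with a missing entry has none.

**Non-greedy Behavior and Connectivity.** Diagonal linear networks follow a different saddle-to-saddle rule (Berthier, 2023; Pesme and Flammarion, 2023; Zhao et al., 2026). Pesme and Flammarion observed that it is not greedy, and our counterexample uses their mechanism. Berthier and Pillaud-Vivien (2026) treat mirror flows on the positive semidefinite cone, which differ from the factorized dynamics. Bai et al. (2024) proposed connectivity of the observations as the property behind rank-by-rank learning in matrix completion, using experiments and an analysis near individual critical points.

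**Noise and Products of Random Matrices.** Classical results on escaping saddles require noise in an unstable direction (Pemantle, 1990; C. Jin et al., 2017). Minibatch noise need not have such a component here. We borrow from C. Jin et al. the idea of comparing nearby starting points under the same later dynamics. Exterior powers and irreducibility come from the theory of random matrix products (Furstenberg, 1963; Guivarc'h and Raugi, 1985), and the use of invariant cones for analytic dependence goes back to Ruelle (1979). Our bracket argument is in the spirit of Nagano (1966) and Hörmander (1967).

## 3 Background

**Notations.** We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix, $E_{ab}$ for the matrix units, and $\mathfrak{sl}_d$ for the traceless $d\times d$ matrices. The positive semidefinite (PSD) cone is $\mathbb S^+$, and $\mathbb S^+_{\le k}$ is its subset of rank at most $k$. Constants $c,C>0$ do not depend on the initialization scale or the step size.

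**Matrix Factorization.** Let $X_1,\dots,X_m$ be symmetric $d\times d$ matrices, and let $\psi_i:\mathbb R\to\mathbb R$ be convex, analytic and bounded below. Put

$$f(W)=\sum_i\psi_i(\langle X_i,W\rangle),\qquad z_i(W)=-\psi_i'(\langle X_i,W\rangle),\qquad G(W)=\sum_i z_i(W)X_i .$$

Thus $G=-\nabla f$. The main case is $\psi_i(s)=\frac12(s-y_i)^2$, where $z_i$ is the residual.

In *matrix completion*, the measurements are indexed by the distinct edges of a graph on $\{1,\dots,d\}$. An edge $\{a,b\}$ gives $E_{ab}+E_{ba}$, and a loop gives $E_{aa}$. Completing a rectangular matrix with two factors is the bipartite case, with the two factors stacked into $U$.

**Gradient Flow and SGD.** GF on $\mathcal L(U)=\frac12f(UU^\top)$ is $\dot U=G(W)U$. We write $\phi(W,t)$ for the induced flow of $W=UU^\top$. Its critical points satisfy $G(W)W=0$. SGD is

$$U_{n+1}=\big(I+\eta\,G_{\xi_n}(U_nU_n^\top)\big)U_n,\qquad G_\xi=\sum_i\xi^{(i)}z_iX_i,\qquad U_0=\sqrt\alpha\,U_{\rm init}\in\mathbb R^{d\times r}.$$

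The weight vectors $\xi_n$ are i.i.d. with mean $(1,\dots,1)$, and their support is finite and spans $\mathbb R^m$. Uniform minibatches of any size $1\le b<m$ qualify. We set $W(t)=U_nU_n^\top$ for $n=\lfloor t/\eta\rfloor$, and $\ell=\log(1/\alpha)$.

**Trajectory of GLRL.** We use the following local result.

**Theorem 3.1** (Li et al., 2021, Theorems 5.6 and 5.11). *Let $\overline W$ be a local minimizer of $f$ in $\mathbb S^+_{\le k}$, where $k\ge0$. Suppose that the top eigenvalue $\mu$ of $G(\overline W)$ is positive and simple, with unit eigenvector $u$. Then*

$$W^{\rm G}(t)=\lim_{\epsilon\to0}\phi\Big(\overline W+\epsilon uu^\top,\ t+\tfrac1{2\mu}\log\tfrac1\epsilon\Big)$$

*exists and is a nonconstant GF trajectory emanating from $\overline W$. If PSD matrices $W_n\to\overline W$ satisfy*

$$\liminf_n\ u^\top W_nu\,/\,\|W_n-\overline W\|>0,\tag{1}$$

*then there are times $t_n$ such that $\phi(W_n,t_n+t)\to W^{\rm G}(t)$ for every $t$.*

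Inequality (1) is the alignment condition. The next definition keeps only the other two conditions.

**Definition 3.2.** Set $\overline W_0=0$. GLRL *has $K$ regular phases* if, for each $k<K$, the point $\overline W_k$ satisfies the hypotheses on $\overline W$ in Theorem 3.1, and the resulting trajectory $W^{\rm G}_{k+1}(t)$ has a limit $\overline W_{k+1}$ as $t\to\infty$.

For $k<K$ the rank of $\overline W_k$ is exactly $k$, since otherwise adding $\epsilon uu^\top$ would decrease $f$ within $\mathbb S^+_{\le k}$. Let $\mu_{k,1}>\mu_{k,2}\ge\dots\ge\mu_{k,d-k}$ be the eigenvalues of $G(\overline W_k)$ on $\ker\overline W_k$.

## 4 Warmup Example

**Gradient Flow Need Not Be Greedy.** Let $d=3$, $D=\operatorname{diag}(0,1,2)$ and $O_a=E_{1a}+E_{a1}$. Use the square loss with five measurements: $\operatorname{diag}(1,0.9,0)$ with label $20$, and $\frac12D\pm O_2$, $\frac12D\pm O_3$ with label $\frac12$. Then

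$$f(W)=\tfrac12(W_{11}+0.9W_{22}-20)^2+\tfrac12(W_{22}+2W_{33}-1)^2+4W_{12}^2+4W_{13}^2 .$$

Since $G(0)=\operatorname{diag}(20,19,2)$, the first phase ends at $\overline W_1=\operatorname{diag}(20,0,0)$. For $x=(\sqrt{20}+x_1,x_2,x_3)$, the quadratic part of $f(xx^\top)$ is $40x_1^2+79x_2^2+78x_3^2$. So $\overline W_1$ is a local minimizer in $\mathbb S^+_{\le1}$. As $G(\overline W_1)=D$, the second phase ends at $\overline W_2=\operatorname{diag}(20,0,\frac12)$, where $f=0$. Both phases are regular.

GF from $\alpha I$ stays diagonal, and on diagonal matrices $1.8G_{11}+G_{33}-2G_{22}=0$. Hence

$$W_{11}^{1.8}\,W_{33}/W_{22}^2=\alpha^{0.8}\quad\text{for all }t,$$

and GF stays a constant distance from $\overline W_2$. The second coordinate grew almost as fast as the first near the origin, and this head start outweighs its lower growth rate at $\overline W_1$.

**What a Minibatch Changes.** Near $\overline W_1$, no measurement matrix couples the second coordinate to the third. However, exchanging the order of two steps introduces a term of order $\eta^2$ involving $[O_2,O_3]=E_{23}-E_{32}$. This suggests that the head start passes to the third coordinate at the price of a power of $\eta$, which is negligible if $\eta=\alpha^{o(1)}$. The next section turns this heuristic into a theorem.

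## 5 Equivalence Between SGD and GLRL

### 5.1 The Limiting Trajectory

Define plateau lengths $\tau_0,\dots,\tau_{K-1}$ by the triangular system

$$2\sum_{i=0}^{k}\tau_i\,\mu_{i,\,k+1-i}=1,\qquad 0\le k<K.\tag{2}$$

They are positive, because subtracting consecutive equations gives

$$\tau_k\mu_{k,1}=\sum_{i<k}\tau_i(\mu_{i,k-i}-\mu_{i,k+1-i})\ge\tau_{k-1}(\mu_{k-1,1}-\mu_{k-1,2}).$$

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $G(0)$, ordered by decreasing eigenvalue. We assume that $[e_1,\dots,e_K]^\top U_{\rm init}$ has rank $K$. This holds whenever $U_{\rm init}$ has rank $d$, and almost surely for Gaussian $U_{\rm init}$ of any width $r\ge K$.

**Theorem 5.1.** *Suppose that GLRL has $K$ regular phases and that one of the following holds.*

* **(S)** *For each $1\le k<K$, the matrices $X_i$ with $z_i(\overline W_k)\neq0$ generate a Lie algebra containing $\mathfrak{sl}_d$.*
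* **(C)** *The problem is matrix completion on a connected graph, and $\psi_i'(0)\ne0$ for all $i$. If the graph is bipartite, then $K<d/2$.*

*Let $\alpha,\eta\to0$ with*

$$\log\log(1/\alpha)\ll\log(1/\eta)\ll\log(1/\alpha).\tag{3}$$

*Then there are random times $T_1,\dots,T_K$ such that, in probability, $T_k/\ell\to\tau_0+\dots+\tau_{k-1}$ and*

$$\sup_{0\le t\le T_K+t_0}\Big\|W(t)-\sum_{k=1}^K\big(W^{\rm G}_k(t-T_k)-\overline W_{k-1}\big)\Big\|\to0\tag{4}$$

*for every fixed $t_0$. If $\overline W_K$ minimizes $f$ in $\mathbb S^+$, then (4) holds on $0\le t\le\ell^p$ for every fixed $p$.*

For the square loss, $\psi_i'(0)\ne0$ says that the observed entries are nonzero. In the bipartite case $K$ is at most the smaller dimension of the matrix (see Appendix B.2). The restriction $K<d/2$ therefore excludes only the phase in which a square matrix reaches full rank.

By a diagonal argument, for any tolerance there is $c>0$ such that the conclusions hold within that tolerance whenever $\alpha\le c$ and $\alpha^c\le\eta\le\ell^{-1/c}$.

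*Proof sketch.* Near $\overline W_k$, the iterate is a rank-$k$ matrix plus a tiny remainder that evolves almost linearly. We track the remainder through its exterior powers. A vector grows at the top rate unless a certain test function, determined by the future minibatches, is very small on it.

The Lie algebra condition forces some iterated derivative of this function along the minibatch vector fields to be nonzero. A bounded number of suitable steps therefore makes the function at least a power of $\eta$. Alignment follows with constant probability within time $O(\log(1/\eta))$, and a plateau is long enough for many attempts. This gives (2) and, in the limit, (1). Appendices A–C contain the full proof. ∎

In Section 4, the four measurements with nonzero residual at $\overline W_1$ span $D,O_2,O_3$. The brackets $[D,O_a]$ then yield $E_{1a}$ and $E_{a1}$, so (S) holds. SGD thus reaches $\operatorname{diag}(20,0,\frac12)$ at time $(\frac3{80}+o(1))\ell$, while GF never approaches it.

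### 5.2 Matrix Sensing and General Observation Patterns

**Corollary 5.2.** *For every $m$ and Lebesgue-almost every $(X_1,\dots,X_m)$, condition (S) holds simultaneously for all losses $\psi_i$ and all $K$ such that GLRL has $K$ regular phases. In particular, it holds for noiseless measurements of every low-rank matrix.*

*Proof.* Let $X$ be diagonal with distinct differences $X_{aa}-X_{bb}$ for $a\ne b$, and let $X'$ be the all-ones matrix. By the Vandermonde determinant, the brackets $[X,[X,\dots,[X,X']]]$ span all $E_{ab}$ with $a\ne b$. So the iterated brackets of this pair span $\mathfrak{sl}_d$. This is a Zariski-open condition, hence almost surely it holds for every pair $X_i,X_j$ with $i\ne j$.

Almost surely each $X_i$ is also invertible. For $1\le k<K$, the matrix $G(\overline W_k)$ is nonzero and singular, so at least two residuals are nonzero. ∎

If the observation graph is disconnected, the rows of $U$ in each component run SGD on that component's loss. Theorem 5.1 applies to each diagonal block of $W$ that meets its hypotheses, and the phases of different blocks interleave according to the times given by (2).

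## 6 Conclusion and Future Directions

For minibatch training, the alignment assumption in the GLRL theorem can be replaced by a condition on the measurements. For matrix completion this condition is connectivity.

We retain the regularity of GLRL itself, and we describe SGD up to any polylogarithmic time rather than as $t\to\infty$. Our argument does not cover phases that diverge, or step sizes that stay fixed as $\alpha\to0$. It would also be interesting to find the exponent $c$ at which SGD with $\eta=\alpha^c$ stops following GLRL and starts following GF.

## A Preliminary Lemmas

We take $1/\eta$ to be an integer and call $1/\eta$ consecutive steps a *block*. In general one uses blocks of $\lceil1/\eta\rceil$ steps, which changes all times below by $o(1)$. Put $\varepsilon=\eta^{1/3}$. By (3), for all $a,p>0$,

$$\ell^p\eta^a\to0,\qquad \alpha^a\eta^{-p}\to0 .$$

Call a noise sequence *balanced* if $\|\eta\sum_{n\in I}(\xi_n-\mathbf 1)\|\le\varepsilon$ for every interval $I$ of at most $1/\eta$ steps among the first $\eta^{-2}$. By Hoeffding's inequality, this fails with probability at most $C\eta^{-3}\exp(-c\eta^{-1/3})=o(1)$.

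**Lemma A.1** (Averaging). *Let $x_{n+1}=x_n+\eta\sum_i\xi_n^{(i)}g_i(x_n)+O(\eta^2)$, with $g_i$ smooth and the noise balanced. Over one block, the iterates are within $O(\varepsilon)$ of the solution of $\dot x=\sum_ig_i(x)$, uniformly over solutions in a compact subset of the domain. The state may be complex.*

*Proof.* Each $g_i(x_n)$ has total variation $O(1)$ over the block. Summation by parts bounds the partial sums of $\eta(\xi_n^{(i)}-1)g_i(x_n)$ by $O(\varepsilon)$. Grönwall's inequality finishes the proof. ∎

**Lemma A.2** (Stability). *Let $\bar x$ be a local minimizer of an analytic function $\mathcal L$. Suppose that $x_{t+1}$ is within $\delta_t$ of the time-one GF image of $x_t$. There is $\vartheta\in(0,1]$ such that*

$$\|x_t-\bar x\|\le C\Big(\|x_0-\bar x\|^\vartheta+\sum_{s<t}\delta_s^\vartheta\Big),$$

*as long as the right side is below a fixed constant.*

*Proof.* Let $H=\mathcal L-\mathcal L(\bar x)$. Łojasiewicz's inequality gives $\|\nabla H\|\ge cH^{1-\vartheta/2}$ near $\bar x$. So the length of a GF segment is at most $C$ times the decrease of $H^{\vartheta/2}$ along it.

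Since $H\ge0$ is smooth, $\|\nabla H\|^2\le CH$ near $\bar x$. Thus $\sqrt H$ is Lipschitz, and a jump of size $\delta_s$ raises $H^{\vartheta/2}$ by at most $C\delta_s^\vartheta$. Sum the lengths of the segments and jumps. By induction, the resulting bound keeps the path in the neighborhood where these inequalities hold. ∎

**Lemma A.3** (Cones). *Let $D\succ0$ have top eigenvalue $e^\kappa$ with spectral projector $\Pi$, and let its other eigenvalues be at most $e^{\kappa-\gamma}$, where $\gamma>0$. For $\beta>0$ put*

$$\mathcal K_\beta=\{v:\|v-\Pi v\|\le\beta\|\Pi v\|\}.$$

*If $D'$ is a complex matrix and $\delta=\|D'-D\|$ is small enough, then $D'\mathcal K_\beta\subseteq\mathcal K_\beta$, and*

$$\|\Pi D'v\|\ge e^{\kappa-C\delta}\|\Pi v\|\quad(v\in\mathcal K_\beta),$$

$$\|(I-\Pi)D'v\|\le e^{\kappa-\gamma+C\delta}\|(I-\Pi)v\|\quad(v\notin\mathcal K_\beta).$$

*Proof.* Inside the cone $\|v\|\le C\|\Pi v\|$, and outside it $\|v\|\le C\|(I-\Pi)v\|$. This gives both inequalities. It also shows that $D'$ maps $\mathcal K_\beta$ into the cone of aperture $e^{-\gamma}\beta+C\delta\le\beta$. ∎

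**Coordinates Near a Critical Point.** Fix $k<K$, and write $\overline W=\overline W_k$ and $\mu_j=\mu_{k,j}$. In a suitable orthonormal basis,

$$\overline W=\operatorname{diag}(\bar A,0),\qquad G(\overline W)=\operatorname{diag}(0,\Gamma),\qquad \Gamma=\operatorname{diag}(\mu_1,\dots,\mu_{d-k}),$$

with $\bar A\succ0$. Taking a Schur complement, every PSD matrix near $\overline W$ is uniquely

$$W=Z+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad Z=\begin{pmatrix}A&AB^\top\\BA&BAB^\top\end{pmatrix},\qquad S\succeq0.$$

The pair $(A,B)$ gives analytic coordinates for the rank-$k$ matrix $Z$. Since $W$ is congruent to $\operatorname{diag}(A,S)$ through a matrix near $I$, we have $\lambda_{k+j}(W)\asymp\lambda_j(S)$. For $k=0$, simply $Z=0$ and $S=W$.

Identify $\mathbb R^d/\operatorname{range}Z$ with $\mathbb R^{d-k}$ through $x\mapsto(0,x)$. A matrix $M$ near $I$ then acts by

$$Z\mapsto MZM^\top,\qquad x\mapsto Qx,\qquad Q=M_{22}-B^\circ M_{12},\tag{5}$$

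where $(A^\circ,B^\circ)$ are the coordinates of $MZM^\top$. *Reduced SGD* iterates (5) with $M=I+\eta G_\xi(Z)$, and *reduced GF* is its averaged equation. At $Z=\overline W$, reduced GF is $\dot x=\Gamma x$.

**Lemma A.4.** *Let $M=I+\eta G_\xi(W)$, and let $Q$ be given by (5). The coordinates of $MWM$ satisfy*

$$Z^+=MZM+O(\eta\|S\|),\qquad (1-C\eta^2)\,QSQ^\top\preceq S^+\preceq QSQ^\top.$$

*Moreover, $(MZM,Q)$ differs from the reduced step by $O(\eta\|S\|)$.*

*Proof.* Congruence by $\left(\begin{smallmatrix}I&0\\-B^\circ&I\end{smallmatrix}\right)$ preserves the Schur complement and turns $MWM$ into

$$\begin{pmatrix}A^\circ+M_{12}SM_{12}^\top&M_{12}SQ^\top\\QSM_{12}^\top&QSQ^\top\end{pmatrix}.$$

The first two claims follow from $M_{12}=O(\eta)$. The last follows from $G_\xi(W)-G_\xi(Z)=O(\|S\|)$. ∎

Let $(Z_t,S_t)$ be the coordinates of SGD at integer time $t$, and let $P_t$ be the product of the matrices $Q$ over block $t$. Set $R_t=P_{t-1}\cdots P_0S_0^{1/2}$ and $\Phi=\phi(\cdot,1)$. Suppose that the noise is balanced, $t=O(\ell)$, and the iterates have stayed near $\overline W$. Then $\|S\|$ changes by a bounded factor in each block, and the lemmas above give

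$$Z_{t+1}=\Phi(Z_t)+O(\varepsilon+\|S_t\|),\tag{6}$$

$$P_t=e^\Gamma+O(\varepsilon+\|Z_t-\overline W\|+\|S_t\|),\qquad \tfrac12R_tR_t^\top\preceq S_t\preceq R_tR_t^\top,\tag{7}$$

$$\|Z_t-\overline W\|\le C\Big(\|Z_0-\overline W\|^\vartheta+\sum_{s<t}(\varepsilon+\|S_s\|)^\vartheta\Big).\tag{8}$$

For (8), lift (6) to $\mathbb R^{d\times k}$ through the submersion $U\mapsto UU^\top$ and apply Lemma A.2. The bounds on $Z_t$ and $P_t$ also hold for reduced SGD, with $S=0$.

The derivative $D\Phi(\overline W)$ on the rank-$k$ manifold is a quotient of $\exp(-\nabla^2\mathcal L)$, evaluated at a local minimizer. It therefore has norm at most $1$ in the quotient norm, which we use for $Z$ from now on. By Lemma A.1 and Cauchy's estimates:

**(L)** For every $\delta>0$ there is a complex ball around $\overline W$ on which $\Phi$, and all balanced block maps of reduced SGD with small $\eta$, are $e^\delta$-Lipschitz.

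## B Minibatch Noise Produces Alignment

Fix $1\le k<K$, $1\le j\le K-k$ and $\beta>0$. We apply Lemma A.3 on $V=\bigwedge^j\mathbb R^{d-k}$ with $D=\bigwedge^je^\Gamma$, so that $\kappa=\mu_1+\dots+\mu_j$. This appendix proves the following.

**Theorem B.1.** *Assume (S) or (C). There are $c>0$ and an integer $N=O(\log(1/\eta))$ with the following property. Let SGD start from states with $Z_0\to\overline W$ and $\|S_0\|\le\alpha^b$ for a fixed $b>0$. Then, for small $\alpha$ and every $v\in V$,*

$$\Pr\Big[\textstyle\bigwedge^j(P_{N-1}\cdots P_0)\,v\in\mathcal K_\beta\Big]\ge c.$$

If $\Pi=I$ there is nothing to prove, so we assume $\Pi\ne I$.

### B.1 A Test Function

Fix a noise sequence, and run reduced SGD from $Z$ for $t$ blocks. Let $\Lambda_t(Z)$ be the $j$-th exterior power of the product of the matrices $Q$. Define

$$h_t(Z)=(\Pi\Lambda_t\Pi)^{-1}\Pi\Lambda_t:\ V\to\Pi V,$$

where the inverse is taken on $\Pi V$. Define $h_t^{\rm GF}$ in the same way from reduced GF.

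**Lemma B.2.**

1. *As $t\to\infty$, the Taylor series of $h_t^{\rm GF}$ at $\overline W$ converge coefficientwise to a formal series $\hat h$ with constant term $\Pi$.*
2. *Fix $q$, and let $N=\lceil2(q+1)\gamma^{-1}\log(1/\eta)\rceil$. Let $\eta\to0$ and let real points $Z$ tend to $\overline W$. Uniformly over balanced noise, the derivatives of $h_N$ of order at most $q+1$ are bounded within distance $\sqrt\eta$ of $Z$, and their values at $Z$ converge to those of $\hat h$.*

*Proof.* Take $\delta=\gamma/(8(q+1))$ in (L). By (8), the orbit of $Z$ stays within $o(1)$ of $\overline W$ up to time $N$. Fix a small $\rho>0$ and let $t\le N$. Every orbit from the complex ball $\mathcal B_t$ of radius $\rho e^{-\delta t}$ around $Z$ stays within $2\rho$ of $\overline W$ up to time $t$.

A vector that is outside an invariant cone at time $t$ was outside it at all earlier times. So on $\mathcal B_t$, Lemma A.3 gives

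$$\begin{aligned}\|\Pi\Lambda_tv\|&\ge e^{(\kappa-\gamma/4)t}\|v\|&&\text{if }v\in\Pi V,\\ \|\Lambda_tv\|&\le Ce^{(\kappa-3\gamma/4)t}\|v\|&&\text{if }\Lambda_tv\notin\mathcal K_{\beta/2}.\end{aligned}\tag{9}$$

In particular, $h_t$ is holomorphic on $\mathcal B_t$.

Given $v$, put $v'=v-h_tv$, so that $\Pi\Lambda_tv'=0$. Unless $v'=0$, both $\Lambda_tv'$ and $v'$ lie outside $\mathcal K_{\beta/2}$. Hence $\|v'\|\le C\|(I-\Pi)v'\|\le C\|v\|$. Since $h_{t+1}$ is the identity on $\Pi V$, (9) yields

$$\|(h_{t+1}-h_t)v\|=\|h_{t+1}v'\|\le Ce^{-\gamma t/2}\|v\|\quad\text{on }\mathcal B_{t+1}.$$

By Cauchy's estimates, the derivatives of $h_{t+1}-h_t$ of order at most $q+1$ are $O(e^{-\gamma t/4})$ on the ball of half the radius. These bounds are summable, and $\mathcal B_N$ has radius of order $\eta^{1/4}\gg\sqrt\eta$. This proves the boundedness in part 2.

For reduced GF at $Z=\overline W$, the same bounds hold for all $t$ and any $q$. Also $h_t^{\rm GF}(\overline W)=\Pi$. This proves part 1.

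Finally, for each fixed $t$, Lemma A.1 gives $h_t\to h_t^{\rm GF}$ uniformly on a complex neighborhood of $\overline W$. The summable bounds then give the convergence in part 2. ∎

### B.2 A Nonvanishing Derivative

The action (5) extends to pairs $(Z,v)$ with $v\in V$. Its infinitesimal generator for a $d\times d$ matrix $X$ is

$$L_X:\qquad \dot Z=XZ+ZX^\top,\qquad \dot v=(X_{22}-BX_{12})\cdot v,$$

where matrices act on $V$ as derivations. Since (5) is a local group action, $[L_X,L_{X'}]=-L_{[X,X']}$.

A reduced step with weights $\xi$ is the identity plus $\eta Y_\xi+O(\eta^2)$, where

$$Y_\xi=\sum_i\xi^{(i)}z_iL_{X_i}.$$

For a word $w=(\xi_1,\dots,\xi_n)$ in the support of the noise, write $Y_w=Y_{\xi_1}\cdots Y_{\xi_n}$. The empty word is allowed.

**Lemma B.3.** *Assume (S) or (C), and let $\hat g(Z,v)=\hat h(Z)v$. For every $v_*\ne0$ there is a word $w$ with $Y_w\hat g(\overline W,v_*)\ne0$.*

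*Proof.* Let $\theta_*=(\overline W,v_*)$. Let $\mathcal I$ be the set of formal power series $g$ at $\theta_*$ such that $Y_wg(\theta_*)=0$ for all $w$.

**Step 1: $\mathcal I$ is a prime ideal.** A series $g$ lies in $\mathcal I$ exactly when

$$g\big(e^{t_nY_{\xi_n}}\circ\cdots\circ e^{t_1Y_{\xi_1}}(\theta_*)\big)=0\quad\text{in }\mathbb R[[t_1,\dots,t_n]]$$

for every word. So $\mathcal I$ is a proper ideal. If $g$ and $g'$ give nonzero series for two words, both give nonzero series for the concatenated word. Power series rings have no zero divisors, so $gg'\notin\mathcal I$.

Each $Y_\xi$ preserves $\mathcal I$. The weights span $\mathbb R^m$, so each $z_iL_{X_i}$ does too. Call $i$ *active* if $z_i\notin\mathcal I$. By primality, the Lie algebra

$$\mathfrak g=\{X:L_X\mathcal I\subseteq\mathcal I\}$$

contains $X_i$ for every active $i$. Every $i$ with $z_i(\overline W)\ne0$ is active. Thus (S) gives $\mathfrak g\supseteq\mathfrak{sl}_d$.

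**Step 2: under (C), every edge is active.** In this step and the next we use the original basis. Some edge is active because $G(\overline W)\ne0$. Suppose that an active edge $e$ and an inactive edge $e'$ share a vertex $a$.

Then $L_{X_e}^nz_{e'}(\theta_*)=0$ for all $n$. By analyticity, $z_{e'}(e^{tX_e}\overline We^{tX_e})=0$ for all $t$. The zeros of $\psi_{e'}'$ are isolated and nonzero, so the $e'$-entry of $e^{tX_e}\overline We^{tX_e}$ is a nonzero constant.

Let $u_1,\dots,u_d$ be the rows of a factor of $\overline W$. Under $e^{tX_e}$, row $a$ becomes $e^tp+e^{-t}p'$ for some vectors $p,p'$, and rows outside $e$ do not move. There are two cases:

- If $e'=\{a,b\}$ with $b\notin e$, the entry is $e^t\langle p,u_b\rangle+e^{-t}\langle p',u_b\rangle$.
- If $e'$ is a loop, the entry is $\|e^tp+e^{-t}p'\|^2$.

Neither can be a nonzero constant. By connectivity, all edges are active.

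**Step 3: the Lie algebra under (C).** Two-color a spanning tree by signs $J_a$, and let $J=\operatorname{diag}(J_a)$. For distinct $a,b,c$,

$$[E_{ab}+sE_{ba},\,E_{bc}+E_{cb}]=E_{ac}-sE_{ca}.$$

Induction along paths shows that $\mathfrak g$ contains $E_{ab}-J_aJ_bE_{ba}$ for all $a\ne b$. These matrices span

$$\mathfrak{so}(J)=\operatorname{span}\{(xy^\top-yx^\top)J\}.$$

Suppose that the graph is not bipartite. It then has an edge $\{a,b\}$ within one color class, or a loop at some $a$. In the first case $\mathfrak g$ contains both $E_{ab}\pm E_{ba}$. In the second, bracketing with $E_{aa}$ gives the same conclusion for any $b\neq a$. So $E_{ab}\in\mathfrak g$. From $[E_{ab},E_{bc}\pm E_{cb}]=E_{ac}$ we obtain $E_{ac}$, and then $E_{ca}$, for all $c\ne a$. Hence $\mathfrak g\supseteq\mathfrak{sl}_d$.

**Step 4: conclusion.** Suppose that all components of $\hat g$ lie in $\mathcal I$. Let $\mathfrak g_0=\{X\in\mathfrak g:X\overline W=0\}$. For $X\in\mathfrak g_0$, the field $L_X$ is tangent to the fiber $Z=\overline W$, where it acts by $X_{22}$. On this fiber $\hat g=\Pi v$. So the smallest $\mathfrak g_0$-invariant subspace $V_*$ containing $v_*$ satisfies $\Pi V_*=0$.

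If $\mathfrak g\supseteq\mathfrak{sl}_d$, this is impossible because $V$ is irreducible under $\mathfrak{sl}_{d-k}$.

It remains to treat bipartite graphs, for which $GJ=-JG$. Then GF conserves $U^\top JU$. At the start of a GLRL phase, $Ju$ is an eigenvector of $G$ with negative eigenvalue. It is therefore orthogonal to $u$ and to the range of the current critical point. By induction over phases, $\overline WJ\overline W=0$. The same identity at $\overline W_{K-1}+\epsilon uu^\top$ shows that $K$ is at most the size of the smaller color class.

Thus $E=\operatorname{range}\overline W$ is orthogonal to $JE$. Write $E^\perp=JE\oplus F$ orthogonally. Then $F$ is $J$-invariant and $\dim F=d-2k>2j$. The matrices $(xy^\top-yx^\top)J$ provide two families in $\mathfrak g_0$:

- For $x,y\in F$, they act as $\mathfrak{so}(J|_F)$ on $F$.
- For $x\in F$ and $y\in E$, they act on $V$ as $v\mapsto x\wedge\iota_{Jy}v$, where $\iota$ denotes contraction.

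If $v\notin\bigwedge^jF$, then $\iota_{Jy}v\ne0$ for some $y\in E$. This element has degree $j-1<\dim F$, so $x\wedge\iota_{Jy}v\ne0$ for some $x\in F$. The operation lowers the degree in $JE$. Repeating it, we find a nonzero element of $V_*\cap\bigwedge^jF$.

The $j$-th exterior power of the standard representation of $\mathfrak{so}_n(\mathbb C)$ is irreducible for $2j<n$ (Fulton and Harris, 1991, Theorems 19.2 and 19.14). Hence $V_*\supseteq\bigwedge^jF$.

Finally, $G(\overline W)$ vanishes on $JE$, and its spectrum on $F$ is symmetric about zero. Its top $j$ eigenvalues on $F$ are thus nonnegative and equal $\mu_1,\dots,\mu_j$. So $\Pi\bigwedge^jF\ne0$, a contradiction. ∎

### B.3 Proof for Theorem B.1

By Lemma B.3 and compactness, there are $q$ and $c>0$ such that every unit vector $v$ has a word $w$ of length $n\le q$ with $\|Y_w\hat g(\overline W,v)\|\ge c$. Take $N$ from Lemma B.2, and fix $v$ and $w$.

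Let $\omega$ be a balanced noise sequence, and let $g(Z,v)=h_N(Z)v$ be its test function. For $I\subseteq\{1,\dots,n\}$, let $\theta_I$ be the result of applying the reduced steps of the subword $w_I$ to $(Z_0,v)$.

Give the $n$ steps separate step sizes. The mixed derivative of $g$ in all these step sizes at zero is $Y_wg(Z_0,v)$. By Lemma B.2, the corresponding finite difference is

$$\sum_I(-1)^{n-|I|}g(\theta_I)=\eta^n\big(Y_w\hat g(\overline W,v)+o(1)\big).$$

So $\|g(\theta_I)\|\ge c\eta^q$ for some $I$. Write $\theta_I=(Z',v')$. The first inequality in (9) gives

$$\|\Pi\Lambda_N(Z')v'\|\ge c\,\eta^qe^{(\kappa-\gamma/4)N}.$$

Since $e^{\gamma N/2}\ge\eta^{-q-1}$, this exceeds the second bound in (9). Hence $\Lambda_N(Z')v'\in\mathcal K_{\beta/2}$.

Now drive the true SGD by $w_I$ followed by $\omega$. By Lemma A.4 and Grönwall's inequality, its transported vector differs from the reduced one by a relative error of at most $e^{CN}\alpha^b=o(1)$. Going back $|I|$ steps, to time exactly $N$, changes the vector by a relative $O(\eta)$. So it lies in $\mathcal K_\beta$ at time $N$.

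A random $\omega$ is balanced with probability at least $\frac12$. Therefore one fixed $I$ succeeds for a set of $\omega$ of probability at least $2^{-q-1}$. The actual noise begins with $w_I$ with probability at least $p_{\min}^q$, where $p_{\min}$ is the smallest atom of the weight distribution. Its continuation is independent and distributed as $\omega$. The success probability is thus at least $2^{-q-1}p_{\min}^q$. ∎

## C Proof for Theorem 5.1

### C.1 One Plateau

**Lemma C.1.** *Let $k<K$. Restart the clock at an integer stopping time of order $O(\ell)$, which is the initial time if $k=0$. Suppose that, in probability, $W(0)\to\overline W_k$ and*

$$\ell^{-1}\log\lambda_{k+j}(W(0))\to-b_j\quad(1\le j\le K-k),\qquad b_1>0.$$

*Put $\tau=b_1/(2\mu_1)$. There are an integer stopping time $T$ and a bounded random variable $\sigma$ such that, with probability tending to one:*

1. *$T/\ell=\tau+o(1)$, and $\ell^{-1}\log\lambda_{k+j}(W(T))=-b_j+2\mu_j\tau+o(1)$ for $j\le K-k$.*
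2. *$\|W(t)-\overline W_k\|\le o(1)+Ce^{-c(T-t)}$ for $0\le t\le T$.*
3. *$W(T)=W^{\rm G}_{k+1}(\sigma)+o(1)$.*

*Proof.* We discard events of vanishing probability, so that the noise is balanced and the hypotheses hold with deterministic $o(1)$ errors.

**Step 1: growth rates.** Let $T'$ be the first integer time with $\|S_t\|\ge\eta$, capped at $\lceil2\tau\ell\rceil$. By (3), (7) and (8), up to time $T'$ we have $Z_t=\overline W+o(1)$ and $P_t=e^\Gamma+o(1)$. We claim that for $t\le T'$ and $j\le K-k$,

$$\log\|\textstyle\bigwedge^jR_t\|=\log\|\bigwedge^jR_0\|+(\mu_1+\dots+\mu_j)\,t+o(\ell).\tag{10}$$

The upper bound follows from submultiplicativity. It implies $T'\ge(\tau-o(1))\ell$, and $\|S_t\|\le\alpha^{b_1/2}$ for $t=o(\ell)$.

For the lower bound when $k=0$, the assumption on $U_{\rm init}$ gives a fixed vector whose image under $\alpha^{-j/2}\bigwedge^jR_0$ has a nonzero $\Pi$-component. This image lies in some fixed cone, and Lemma A.3 applies.

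When $k\ge1$, let $v$ be a top left singular vector of $\bigwedge^jR_0$. Choose $n\to\infty$ with $nN=o(\ell)$. Apply Theorem B.1 to the transported vector at times $0,N,\dots,(n-1)N$, conditionally on the past. Its hypotheses hold as long as the noise so far is balanced.

Except with probability $(1-c)^n+o(1)$, the vector enters $\mathcal K_1$ by time $nN$. Before that it loses at most a factor $e^{CnN}=e^{o(\ell)}$. Afterwards it grows at rate $\mu_1+\dots+\mu_j-o(1)$, by Lemma A.3. This proves (10). The case $j=1$ gives $T'=(\tau+o(1))\ell$.

**Step 2: leaving the plateau.** Fix $\mu'$ with $\max(\mu_2,0)<\mu'<\mu_1$, where $\mu_2=-\infty$ if $d-k=1$. Apply Lemma A.3 to $e^\Gamma$ with a narrow cone. While all $P_t$ are within a small constant of $e^\Gamma$, two facts hold:

- Vectors in the cone expand by at least $e^{\mu'}$ per block.
- A vector outside the cone at time $t$ has grown by at most $C_1e^{\mu't}$.

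Consequently, if

$$\|R_t\|>C_1e^{\mu't}\|R_0\|,\tag{11}$$

then a top left singular vector of $R_t$ lies in the cone. This gives $\|R_{t+1}\|\ge e^{\mu'}\|R_t\|$, so (11) persists. By (10), it holds at $T'$.

Let $T$ be the first integer time with $\|S_t\|\ge\rho$, for a small constant $\rho$. Regard the top eigenvector $u$ as an element of $\mathbb R^{d-k}$. For $T'\le s\le t\le T$, induction using (7) and (8) gives

$$\begin{gathered}\|S_s\|\le Ce^{-2\mu'(t-s)}\|S_t\|,\qquad u^\top S_tu\ge c\|S_t\|,\\ \|Z_t-\overline W\|\le o(1)+C\|S_t\|^\vartheta.\end{gathered}\tag{12}$$

For small $\rho$, the last bound keeps $P_t$ close enough to $e^\Gamma$ to continue the induction.

It follows that $T-T'=O(\log(1/\eta))=o(\ell)$. Also $T-T'\to\infty$, since $\|S\|$ grows by a bounded factor per block. Part 1 follows by subtracting (10) for consecutive $j$. Part 2 follows from Step 1 and (12).

**Step 3: the exit trajectory.** Take any sequence of the remaining outcomes, with $\alpha\to0$. Along a subsequence, $W(T+t)$ converges for every integer $t\le0$. By Lemma A.1 the limits lie on one GF trajectory $W^*(t)$. Its coordinates satisfy (6) with $\varepsilon=0$ and (12) without the $o(1)$ term, and $S^*_t\ne0$.

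Apply (L) with $\delta<2\mu'\vartheta$. For all sufficiently negative $t$ and all $n$,

$$\|Z^*_t-\overline W\|\le e^{\delta n}\|Z^*_{t-n}-\overline W\|+C\sum_{i=1}^ne^{\delta i}\|S^*_{t-i}\|.$$

By (12), the first term vanishes as $n\to\infty$, and the sum is $O(\|S_t^*\|)$. Therefore

$$\|W^*(t)-\overline W\|\le C\|S^*_t\|\le C\,u^\top W^*(t)u.$$

This is the alignment condition (1) for the sequence $W^*(-n)$.

By Theorem 3.1, $W^{\rm G}_{k+1}(0)$ lies in the closure of the trajectory $W^*$. It is not a critical point, whereas all limit points of a GF trajectory as $t\to\pm\infty$ are critical. So it lies on $W^*$, and $W^*(0)=W^{\rm G}_{k+1}(\sigma)$ for some $\sigma$.

The time $\sigma$ is bounded below because $\|S^*_0\|\ge\rho$. It is bounded above because, for small $\rho$, $f(W^*(0))$ exceeds the average of $f(\overline W_k)$ and $f(\overline W_{k+1})$. As the sequence of outcomes was arbitrary, part 3 follows. ∎

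### C.2 Induction over Phases

At time zero, Lemma C.1 applies with $k=0$ and all $b_j=1$. Suppose that it applies at stage $k$ with

$$b_j=1-2\sum_{i<k}\tau_i\,\mu_{i,\,k+j-i}.\tag{13}$$

Then (2) gives $b_1=2\mu_{k,1}\tau_k>0$, so $\tau=\tau_k$. Define $T_{k+1}$ to be $T-\sigma$, measured on the original clock.

By part 3, Lemma A.1 and Grönwall's inequality, $W(t)-W^{\rm G}_{k+1}(t-T_{k+1})\to0$ uniformly on $|t-T|\le n$ for each fixed $n$. The same then holds for deterministic integers $n=n(\alpha)\to\infty$ that grow slowly enough, with $n=o(\ell)$.

At the stopping time $T+n$, the iterate tends to $\overline W_{k+1}$. During those $n$ blocks, each eigenvalue of $W$ changes by at most a factor $e^{Cn}=e^{o(\ell)}$. If $k+1<K$, part 1 therefore gives (13) at stage $k+1$.

This proves the limits of $T_k/\ell$, and (4) near each transition. Between transitions, (4) follows from part 2, because $T_{k+1}-T_k\to\infty$ and each $W_k^{\rm G}$ converges at both ends.

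Finally, suppose that $\overline W_K$ minimizes $f$ in $\mathbb S^+$. After the last transition, $U$ is within $o(1)$ of a factor of $\overline W_K$. These factors are global minimizers of $\mathcal L$, and they are all equivalent under right orthogonal transformations. By Lemmas A.1 and A.2, until time $\ell^p$ the iterate stays within $o(1)+C\ell^p\varepsilon^\vartheta=o(1)$ of that factor. This proves the last assertion. ∎
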